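# The cost of an unknown change-point in tests for relevant changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette and Wied proposed to test whether a change of unknown location exceeds a threshold $\Delta>0$. This paper determines, up to $o(1/n)$, how much power such a test must lose against the best test that knows the location. We consider independent observations, a scalar location or regression parameter, a fixed threshold, and known smooth log-concave error densities, which may differ before and after the change. For a change after a fraction $t\in(0,1)$ of the sample, the loss corresponds to a bounded number $D(t)$ of observations. The lower bound holds for all tests, on average over neighbouring change-points. It is attained, uniformly away from the ends of the sample, by a test that keeps its level on the whole null hypothesis for all large $n$. If the error density does not change and $I$ is the Fisher information, then
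$$D(t)\sim\frac1{I\Delta^2}\Big(\frac6{t(1-t)}-16\zeta(3)\Big)\qquad(\Delta\to0).$$
For a Gaussian mean with known variance, an explicit exponentially weighted CUSUM test attains the bound, whereas the integrated CUSUM test asymptotically loses at least one sixth of the sample.

## 1 Introduction

Inference on the size of a structural break goes back at least to Hinkley (1970). To first order, it does not matter whether the time of a break of fixed size is known [see Ibragimov and Has'minskii (1981), Bai (1997) and Grønneberg et al. (2026), among others]. Dette and Wied (2016) made the size of the break the object of a test. If $\theta_1$ and $\theta_2$ are the parameters before and after an unknown change-point $k$, their hypotheses are, in the scalar case,
$$H_0:|\theta_1-\theta_2|\le\Delta\qquad\text{versus}\qquad H_1:|\theta_1-\theta_2|>\Delta.\tag{1.1}$$
Their approach has been extended to high-dimensional, non-stationary and functional data [see Dette and Gösmann (2018), Dette and Wu (2019) and Dette et al. (2020)].

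Less is known about optimality. Kania et al. (2025) obtain minimax rates for tolerant hypotheses without a change-point. Dehling et al. (2023) compare tests of the classical hypothesis $\theta_1=\theta_2$ with a power envelope. Elliott and Müller (2014) construct, numerically, nearly optimal tests about pre- and post-break parameters in the limit experiment for breaks of order $n^{-1/2}$. In estimation, Enikeeva (2011) compares Bayes and maximum likelihood estimators of functionals of a discontinuous signal, and Akahira (2017) computes second order losses caused by an unknown truncation point.

The present work asks how far a test of (1.1) can be improved. The benchmark is the best test that knows $k$. First order theory cannot separate this benchmark from what is attainable, so we determine the term of order $1/n$ in the power. This is the scale of the deficiency of Hodges and Lehmann (1970). To our knowledge, neither a lower bound nor an optimal test was known at this order. There are two difficulties. Uncertainty about $k$ can distort the level by a term of order $n^{-1/2}$, which is much larger than the quantity of interest. Moreover, the level has to be controlled for each value of the discrete parameter $k$ separately.

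Section 2 explains the idea for a Gaussian mean. Section 3 proves the lower bound and constructs a test attaining it, for independent observations with known smooth log-concave error densities. The test averages the Neyman–Pearson statistics of all candidate change-points, and its level is corrected by solving a convolution equation. The required local limit theory is developed in Section 4. In Section 5 we evaluate the bound for small thresholds, prove the optimality of an explicit Gaussian test, and discuss variances and regression slopes.

## 2 Relevant changes in a Gaussian mean – motivation

Let $Y_1,\dots,Y_n$ be independent normal variables with variance one, with mean $\theta_1$ up to time $k$ and mean $\theta_2$ afterwards. Throughout, $\delta=\theta_1-\theta_2$, the standard normal distribution function and density are $\Phi$ and $\varphi$, and $z=\Phi^{-1}(1-\alpha)$. For $0<\tau<1/2$ put
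$$K_\tau=\{j\in\mathbb N:\tau n\le j\le(1-\tau)n\},\qquad C_j=\sum_{i\le j}(Y_i-\bar Y),\qquad m_j=\frac{j(n-j)}n.$$

If $k$ is known, the best power at $\delta=\Delta+h/\sqrt{m_k}$ is $\Phi(h-z)$. Discarding $D$ observations, proportionally from both segments, reduces it to
$$\Phi\big(h\sqrt{1-D/n}-z\big)=\Phi(h-z)-\frac{h\varphi(h-z)}{2n}D+o(1/n).\tag{2.1}$$
We use (2.1), also in other models, to express a loss of power as a number of observations.

By Theorem 2.1 and formula (6.1) in the arXiv version of Dette and Wied (2016), their test has efficiency
$$\frac{5t(1-t)}{1+2t(1-t)}\le\frac56,\qquad t=k/n,$$
relative to this benchmark. It therefore loses at least $n/6$ observations asymptotically.

At the boundary of $H_0$ a change is present and can be located. This suggests the statistics and weights
$$N_j=\frac{|C_j|-\Delta m_j}{\sqrt{m_j}},\qquad \hat w_j\propto\exp\{\Delta|C_j|-\Delta^2m_j/2\},\qquad j\in K_{\tau/2},$$
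where the weights sum to one. With $\bar N=\sum_j\hat w_jN_j$ and $\bar V=\sum_j\hat w_j(N_j-\bar N)^2$, we reject whenever
$$\bar N>z\sqrt{(1-\bar V)_+}.\tag{2.2}$$
Heuristically, $\hat w$ is the posterior distribution of $k$ when $|\delta|=\Delta$. Then $\bar N$ is the best prediction of the unobservable standard normal variable $N_k$, and $\bar V$ is the fraction of information that is missing [compare Louis (1982)]. This fraction is of order $1/n$. We will show that its loss is unavoidable and that (2.2) loses nothing more.

## 3 The cost of an unknown change-point – a general approach

### 3.1 Formulation of the problem

Let $Z_i=(X_i,Y_i)$ be independent, where for some $k\in\{1,\dots,n-1\}$
$$Y_i=\theta_1X_i+\varepsilon_i,\ \ \varepsilon_i\sim f_1\quad(i\le k),\qquad Y_i=\theta_2X_i+\varepsilon_i,\ \ \varepsilon_i\sim f_2\quad(i>k).\tag{3.1}$$
The choice $X_i\equiv1$ gives a change in the mean. The following assumption is in force throughout.

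**Assumption A.** The $X_i$ are identically distributed, almost surely nonzero, independent of the errors, and have moments of all orders. The densities $f_r=e^{-\rho_r}$ are known and have mean zero. The functions $\rho_r:\mathbb R\to\mathbb R$ are convex and three times continuously differentiable. For all $c>0$, $r=1,2$ and $m=0,\dots,3$, the variable $\sup_{|b|\le c}|X^m\rho_r^{(m)}(\varepsilon+bX)|$ has moments of all orders, both for $\varepsilon\sim f_1$ and for $\varepsilon\sim f_2$.

Fix $\Delta>0$, $\alpha\in(0,1)$ and $h>0$, and put
$$I_r=\mathbb E[X^2]\int\rho_r'^{\,2}f_r=\mathbb E[X^2]\int\rho_r''f_r,\qquad s_k^2=\frac1{kI_1}+\frac1{(n-k)I_2},\qquad\delta_k=\Delta+hs_k.$$
For a possibly randomized test $\chi$, let $\beta_k(\chi)$ be the infimum over $\theta_2$ of its power when the change-point is $k$ and $\delta=\delta_k$. Let $\beta_k^*$ be the supremum of $\beta_k(\chi)$ over the tests that have level $\alpha$ for (1.1) *at this value of $k$*.

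The problem is invariant under the translations $Y_i\mapsto Y_i+\nu X_i$. By the Hunt–Stein theorem, every test can be replaced by an invariant one whose rejection probability at each $(k,\delta)$ lies between the infimum and the supremum over $\theta_2$ of the original one [see Lehmann and Romano (2005), Sections 6.5 and 8.5]. We therefore consider invariant tests. We write $\mathbb P_{k,\delta}$ for the law with $(\theta_1,\theta_2)=(\delta,0)$, and $\mathbb P_k=\mathbb P_{k,\Delta}$.

On invariant events, $\mathbb P_{j,\delta}$ has density $q_j(\delta)/q_k(\Delta)$ with respect to $\mathbb P_k$, where
$$q_j(\delta)=\int\prod_{i\le j}f_1\big(Y_i-(\nu+\delta)X_i\big)\prod_{i>j}f_2(Y_i-\nu X_i)\,d\nu.$$
Let $\Lambda_k=\log\{q_k(\delta_k)/q_k(\Delta)\}$. Let $\chi_k^*$ be the Neyman–Pearson test, which rejects for $\Lambda_k>c_k$ and is randomized at $c_k$ so that $\mathbb E_k\chi_k^*=\alpha$.

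By Prékopa's theorem $\log q_k$ is concave. Hence $\Lambda_k$ does not decrease if a positive multiple of $X_i$ is added to $Y_i$ for all $i\le k$. Thus $\chi_k^*$ has level $\alpha$ for all $\delta\le\Delta$, and $\beta_k^*=\beta_k(\chi_k^*)$. With
$$\psi_k=\frac{\Lambda_k-c_k}{hs_k},$$
every invariant test satisfies
$$\beta_k^*-\beta_k(\chi)=e^{c_k}\Big\{\alpha-\mathbb E_k\chi+\mathbb E_k\big[\,|e^{hs_k\psi_k}-1|\,|\chi-\chi_k^*|\,\big]\Big\}.\tag{3.2}$$

We call an event *negligible* if its probability is $O(n^{-A})$ for every $A$, uniformly in the parameters considered. Truncation at $n^{1/4}$ and Bernstein's inequality give the following bound.

**(B)** A sum of at most $n$ centered i.i.d. variables with moments of all orders exceeds $C\sqrt{n\log n}$ in absolute value with probability $O(n^{-A})$, provided $C=C(A)$ is large.

**Lemma 3.1.** *Let $\mathbb P'$ arise from $\mathbb P_k$ by adding $yX_i$ to $Y_i$ for $i\le m$, where $m\le k$ and $y=O(\sqrt{\log n/n})$. Then every $\mathbb P_k$-negligible event is $\mathbb P'$-negligible.*

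**Proof.** Under $\mathbb P'$ the log-likelihood ratio is $\sum_{i\le m}\{\rho_1(\varepsilon_i+yX_i)-\rho_1(\varepsilon_i)\}$. By Taylor's formula and (B), it is at most $C'(A)\log n$ with probability $1-O(n^{-A})$. Hence $\mathbb P'(E)\le n^{C'(A)}\mathbb P_k(E)+O(n^{-A})$ for every event $E$. $\Box$

### 3.2 The missing information

Define the log-densities and scores
$$\lambda_1(Z;b)=-\rho_1(Y-(\Delta+b)X),\qquad\lambda_2(Z;b)=-\rho_2(Y-bX),\qquad g_r(Z)=\partial_b\lambda_r(Z;0).$$
Let $(Z_i)_{i\in\mathbb Z}$ follow (3.1) with $k=0$, $\theta_1=\Delta$ and $\theta_2=0$. We write $\sum_{(0,u]}$ for $\sum_{i=1}^u$ if $u\ge0$, and for $-\sum_{i=u+1}^0$ if $u<0$. For $t\in(0,1)$ put
$$a=\frac{(1-t)I_2}{tI_1+(1-t)I_2},$$
$$\ell_u=\sum_{(0,u]}\{\lambda_1(Z_i;0)-\lambda_2(Z_i;0)\},\qquad\Xi_u=\sum_{(0,u]}\{ag_1(Z_i)+(1-a)g_2(Z_i)\}.$$
Here $\ell_u$ is the log-likelihood ratio for moving the change-point by $u$, and $\Xi_u$ is the resulting change in the efficient score for $\delta$.

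Let $w_u=e^{\ell_u}/\sum_je^{\ell_j}$. Moments with respect to these random weights are denoted by $\langle\cdot\rangle$, $\operatorname{Var}_w$ and $\operatorname{Cov}_w$. The central quantities of this paper are
$$v(t)=\mathbb E\operatorname{Var}_w(\Xi),\qquad D(t)=v(t)\Big(\frac1{tI_1}+\frac1{(1-t)I_2}\Big).\tag{3.3}$$
Note that $s_k^2\,v(k/n)=D(k/n)/n$.

**Lemma 3.2.**

*(i) For every $m$, each $L^p$-norm of $\min(1,e^{\ell_u})(1+|u|+|\Xi_u|)^m$ with $p<\infty$ decays exponentially in $|u|$, uniformly in $t$.*

*(ii) The function $v$ is positive and continuous. The variable $\xi=\langle\Xi\rangle$ satisfies $\mathbb E\xi=0$ and $\mathbb E\xi^2=v(t)$.*

*(iii) The sequence $p_u=\mathbb Ew_u$ is symmetric and has a real convolution inverse $p^-\in\ell^1(\mathbb Z)$.*

**Proof.** The laws of $Z_0$ and $Z_1$ differ, so their Hellinger affinity $\varrho$ is less than one. Part (i) follows from $\mathbb Ee^{\ell_u/2}=\varrho^{|u|}$, $\|\Xi_u\|_p=O(|u|)$ and Hölder's inequality. The function $v$ is a polynomial in $a$. It is positive because $\Xi_0=0$, while $\Xi_1\ne0$ for large $Y_1$.

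Let $Z^u=(Z_{i+u})_{i\in\mathbb Z}$. Under the measure $e^{\ell_u}d\mathbb P$, the sequence $Z^u$ has law $\mathbb P$. Since $w_u(Z)=e^{\ell_u}w_{-u}(Z^u)$, we obtain
$$\mathbb E[w_uF(Z^u)]=\mathbb E[w_{-u}F(Z)],\qquad\text{and hence}\qquad\mathbb E\sum_uw_uF(Z^u)=\mathbb EF(Z),\tag{3.4}$$
for integrable $F$. This is a form of the Nishimori identity of statistical physics. As $\xi(Z^u)=\xi-\Xi_u$, the choices $F=\xi$ and $F=\xi^2$ prove (ii).

The choice $F=1$ gives $p_u=p_{-u}$. For $F=\sum_uw_ue^{iux}$ we have $F(Z^u)=e^{-iux}F(Z)$, and (3.4) yields
$$\sum_up_ue^{iux}=\mathbb E\Big|\sum_uw_ue^{iux}\Big|^2.$$
Suppose that this vanishes for some $x$. Then the independent variables $\sum_{u\ge0}e^{\ell_u+iux}$ and $\sum_{u<0}e^{\ell_u+iux}$ add up to zero, so the first is almost surely a constant $c$. Splitting off the first step of the walk gives $c=1+ce^{\ell_1+ix}$. Thus $\ell_1$ is constant, and $\mathbb Ee^{\ell_1}=1$ forces $\ell_1=0$. This contradicts $\varrho<1$. The Fourier series of $p$ therefore has no zero, and Wiener's lemma gives (iii). $\Box$

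### 3.3 The lower bound and its attainment

Let $\tilde\psi_j$ be $\psi_j$ clipped to $[-n^{1/4},n^{1/4}]$. For an interval of integers $W$ and $\eta\in[-1,1]^{\mathbb Z}$ define the invariant statistic
$$T_{W,\eta}=\frac{\sum_{j\in W}q_j(\Delta)(\tilde\psi_j+\eta_j)}{\sum_{j\in W}q_j(\Delta)}.$$
With $a$ evaluated at $t=k/n$, the standardized efficient score is
$$S_k=s_k\Big\{a\sum_{i\le k}g_1(Z_i)-(1-a)\sum_{i>k}g_2(Z_i)\Big\}.$$
We have $akI_1=(1-a)(n-k)I_2=s_k^{-2}$. The following result is proved in Section 4.

**Proposition 3.1.** *Fix $\tau\in(0,1/2)$ and integers $j_n\to\infty$. Consider all intervals $W\subset K_\tau$, all $k$ with $k\pm j_n\in W$, all $\eta\in[-1,1]^{\mathbb Z}$, and all tests with $1\{T_{W,\eta}>1/n\}\le\chi\le1\{T_{W,\eta}>0\}$. Uniformly in these, $c_k\to hz-h^2/2$ and*
$$\mathbb E_k\chi=\alpha+s_k\varphi(z)\{(p*\eta)_k+o(1)\},\tag{3.5}$$
$$\mathbb E_k\big[|\tilde\psi_k|\,|\chi-\chi_k^*|\big]=\tfrac12s_k\varphi(z)\{v(k/n)+O(\|\eta\|_\infty)+o(1)\}.\tag{3.6}$$
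*Moreover, outside a $\mathbb P_k$-negligible event,*
$$\chi=\chi_k^*\ \text{ if }|\psi_k|>n^{1/10},\qquad\chi=1\{S_k>z\}\ \text{ if }|S_k-z|>n^{-1/3}.\tag{3.7}$$

A test can avoid any loss at a single change-point by guessing it. The first theorem shows that such gains disappear on every growing interval, however slowly it grows.

**Theorem 3.1.** *Let Assumption A hold. Let $W_n$ be intervals of integers with $|W_n|\to\infty$ and $\max_{k\in W_n}|k/n-t|\to0$, where $t\in(0,1)$. Let $\chi_n$ be any tests whose rejection probability at $\delta=\Delta$ is at most $\alpha+o(1/n)$, uniformly in $k\in W_n$ and $\theta_2$. Then*
$$\liminf_{n\to\infty}\ \frac n{|W_n|}\sum_{k\in W_n}\{\beta_k^*-\beta_k(\chi_n)\}\ \ge\ \tfrac12h\varphi(h-z)D(t).$$

**Proof.** We may assume that $\chi_n$ is invariant. Since $|e^{hs_k\psi_k}-1|\ge(1-o(1))hs_k|\tilde\psi_k|$, identity (3.2) gives
$$\beta_k^*-\beta_k(\chi_n)\ge(1-o(1))\,e^{hz-h^2/2}\,hs_k\,\mathbb E_k\big[|\tilde\psi_k|\,|\chi_n-\chi_k^*|\big]-o(1/n).$$
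The $s_k$ with $k\in W_n$ are asymptotically equal. For every invariant test $\chi$,
$$\sum_{k\in W_n}\mathbb E_k\big[|\tilde\psi_k|\,|\chi-\chi_k^*|\big]=\sum_{k\in W_n}\mathbb E_k[\tilde\psi_k\chi_k^*]-\int\chi\,T_{W_n,0}\ d\Big(\sum_{k\in W_n}\mathbb P_k\Big).$$
This is minimized by $\chi=1\{T_{W_n,0}>0\}$. For that test, discard the nonnegative terms with $k$ within $\lceil|W_n|^{1/2}\rceil$ of an endpoint, and apply (3.6) to the others. The assertion follows from $e^{hz-h^2/2}\varphi(z)=\varphi(h-z)$. $\Box$

**Theorem 3.2.** *Let Assumption A hold and fix $\tau\in(0,1/2)$. There are tests $\chi_n$, depending on $h$ and $\tau$ but not on $k$, with the following properties.*

*(i) For all large $n$, the rejection probability is at most $\alpha$ whenever $1\le k\le n-1$ and $|\theta_1-\theta_2|\le\Delta$.*

*(ii) Uniformly in $k\in K_\tau$,*
$$\beta_k^*-\beta_k(\chi_n)=\frac{h\varphi(h-z)}{2n}D(k/n)+o(1/n).$$

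**Proof.** *Step 1: calibration at the boundary.* Put $n_0=\lfloor\tau n/2\rfloor$, $K'=\{n_0,\dots,n-n_0\}$, $W=K_{\tau/4}$ and
$$\chi_\eta=\min\{1,(nT_{W,\eta})_+\}.$$
For $y\in\mathbb R^{K'}$, extended by zero, take $\eta=p^-*y$. By (3.5) there are positive numbers $\kappa_n\to0$ such that, whenever $\|\eta\|_\infty\le1$,
$$\frac{\mathbb E_k\chi_\eta-\alpha+n^{-2}}{s_k\varphi(z)}=y_k+e_k(y),\qquad|e_k(y)|\le\kappa_n\qquad(k\in K').$$
The functions $e_k$ are continuous. For large $n$ the map $y\mapsto-e(y)$ therefore sends the cube $[-\kappa_n,\kappa_n]^{K'}$ continuously into itself. Brouwer's theorem provides a fixed point, that is, a sequence $\eta$ with
$$\|\eta\|_\infty\le\kappa_n\|p^-\|_1\to0,\qquad\mathbb E_k\chi_\eta=\alpha-n^{-2}\quad\text{for all }k\in K'.\tag{3.8}$$

*Step 2: definition of the test.* Let $\tilde\delta$ be the least squares slope on the block $(n_0,2n_0]$ minus that on $(n-2n_0,n-n_0]$. This statistic is invariant and has the form $\tilde\delta=\pi\delta+\tilde e$, where $\tilde e$ is the contribution of the errors and $\pi\in[0,1]$. We have $\pi=1$ for $k\in K_\tau$ and $\pi=0$ for $k\notin K'$.

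By (B) we can choose $r_n=C\sqrt{\log n/n}$ such that, for large $n$, the event $E=\{|\tilde e|\le r_n/2\}$ has probability at least $1-n^{-3}$ for all parameter values. Put
$$\chi^+=\chi_\eta\,1\{|\tilde\delta-\Delta|\le r_n\}+1\{\tilde\delta>\Delta+r_n\}.$$
Let $\chi^-$ be the same construction for the data $(X_i,-Y_i)$ and the reflected densities. For large $n$ the two tests have disjoint supports, and we set $\chi_n=\chi^++\chi^-$.

*Step 3: the level.* By symmetry of the construction it suffices to treat $0\le\delta\le\Delta$. On $E$ we have $\chi_n\le\chi_\eta$, and $\chi_n=0$ unless $k\in K'$ and $\delta\ge\Delta-2r_n$. So it is enough to prove
$$B_k(y):=\mathbb E_{k,\Delta+ys_k}\chi_\eta\le\alpha-n^{-2}\qquad(k\in K',\ -2r_n\le ys_k\le0).$$

In this range Taylor's formula gives $S_k=S_k^0+y+o_P(1)$, where $S_k^0$ is formed with the centered scores $X_i\rho_r'(\varepsilon_i)$. By (3.7), Lemma 3.1 and the central limit theorem, $\chi_\eta=1\{S_k^0>z-y\}$ with probability tending to one. Hence $B_k(y)=\Phi(y-z)+o(1)$ uniformly, which settles $y\le-1$.

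For $-1\le y\le0$ we differentiate the density and obtain
$$B_k'(y)=\mathbb E_{k,\Delta+ys_k}\Big[\chi_\eta\ s_k\sum_{i\le k}X_i\rho_1'(\varepsilon_i)\Big].$$
The second factor is bounded in $L^2$. It is jointly asymptotically normal with $S_k^0$, and their covariance is $s_k^2akI_1=1$. Therefore $B_k'(y)=\varphi(z-y)+o(1)>0$ uniformly, and $B_k(y)\le B_k(0)=\alpha-n^{-2}$.

*Step 4: the power.* If $k\in K_\tau$, $\delta=\delta_k$ and $n$ is large, then $\chi_n=\chi_\eta$ on $E$. Apply (3.2) to $\chi_\eta$. By Lemma 3.1 the exceptional event in (3.7) is negligible under both $\mathbb P_k$ and $\mathbb P_{k,\delta_k}$, so it contributes $o(1/n)$. Outside this event,
$$|e^{hs_k\psi_k}-1|=(1+o(1))\,hs_k|\tilde\psi_k|\qquad\text{whenever }\chi_\eta\ne\chi_k^*.$$
Now (3.6) and (3.8) give (ii). $\Box$

## 4 Likelihood ratios near the change-point

This section proves Proposition 3.1. Fix $k\in K_\tau$ and put $s=s_k$, $J_1=kI_1$, $J_2=(n-k)I_2$ and $L=\lceil n^\gamma\rceil$. We write $\tilde O(x)$ for $O(L^mx)$, where $m$ is a numerical constant that does not depend on $\gamma$. Only finitely many such constants occur, and we choose $\gamma>0$ so small that $m\gamma<1/100$ for all of them.

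We call the observations with $k-L<i\le k+L$ *inner* and the others *outer*. The outer observations have the same law under all $\mathbb P_j$ with $|j-k|\le L$. Their log-likelihood
$$\mathcal H(b_1,b_2)=\sum_{i\le k-L}\lambda_1(Z_i;b_1)+\sum_{i>k+L}\lambda_2(Z_i;b_2)$$
is concave. Put $U_r=\partial_r\mathcal H(0)$. Under each of these $\mathbb P_j$, the following bounds hold outside a negligible event:
$$|\partial_b^m\lambda_r(Z_i;b)|\le L\quad(i\le n,\ m\le3,\ |b|\le1),\qquad|U_r|+|\partial_r^2\mathcal H(0)+J_r|\le L\sqrt n.\tag{4.1}$$
On the box $|b_1|,|b_2|\le2L^2/\sqrt n$ they imply
$$\mathcal H(b)-\mathcal H(0)=\sum_r\big(U_rb_r-\tfrac12J_rb_r^2\big)+\tilde O(n^{-1/2}),\qquad\partial_1\mathcal H(b)=U_1-J_1b_1+\tilde O(1).\tag{4.2}$$

For a function $V$ on $\mathbb R^2$ define
$$Q_V(d)=\int\exp\{(\mathcal H+V)(\nu+d,\nu)\}\,d\nu.$$
Further, let
$$\hat\nu=\frac{U_1+U_2}{J_1+J_2},\qquad S=s\{aU_1-(1-a)U_2\},\qquad\Lambda^\circ=\log\frac{Q_0(hs)}{Q_0(0)}.$$

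**Lemma 4.1.** *Assume (4.1) for the outer observations. Then $\Lambda^\circ=hS-h^2/2+\tilde O(n^{-1/2})$.*

*Let $1\le R\le n^{1/6}$. Suppose that $\mathcal H+V$ is concave and that, on the box,*
$$V(b)=V_0+V_1b_1+V_2b_2+\tilde O(R^2/n),\qquad V_1,V_2=\tilde O(R).$$
*Then, for $d\in\{0,hs\}$,*
$$\log\frac{Q_V(d)}{Q_0(d)}=V_0+(V_1+V_2)\hat\nu+d\{aV_1-(1-a)V_2\}+\tilde O(R^2/n).$$

**Proof.** Put $\nu_0=L^2/\sqrt n$. Completing the square in (4.2) gives, for $|\nu|\le\nu_0$,
$$\mathcal H(\nu+d,\nu)=\text{const}+\frac{dS}s-\frac{d^2}{2s^2}-\frac{J_1+J_2}2\big(\nu-\hat\nu+(1-a)d\big)^2+\tilde O(n^{-1/2}).$$
Here $\hat\nu=O(L/\sqrt n)$, and $V-V_0=\tilde O(R/\sqrt n)=o(1)$ on the box. Hence the exponents in $Q_0(d)$ and $Q_V(d)$ are smaller at $\pm\nu_0$ than at $0$ by at least $cL^4$. By concavity, the range $|\nu|>\nu_0$ contributes a fraction $O(e^{-c'L^4})$ of each integral. This gives the expansion of $\Lambda^\circ$.

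Under the density on $[-\nu_0,\nu_0]$ proportional to $e^{\mathcal H(\nu+d,\nu)}$, the mean of $\nu$ is $\hat\nu-(1-a)d+\tilde O(1/n)$. Under the same density, the logarithm of the mean of $e^V$ equals the mean of $V$ up to $\tilde O(R^2/n)$. This proves the second assertion. $\Box$

Define
$$\Psi=\frac{\Lambda^\circ-hz+h^2/2}{hs}.$$
We need the probability that $\Psi$ lies in an interval of bounded length. This probability has the same order as the Berry–Esseen error, so an additional argument is required.

**Lemma 4.2.** *We have $\mathbb P_k(\Psi>0)=\alpha+\tilde O(n^{-1/2})$. For all intervals $\mathcal I\subset[-n^{1/6},n^{1/6}]$,*
$$\mathbb P_k(\Psi\in\mathcal I)=s\varphi(z)\big\{|\mathcal I|+\tilde O\big(n^{-1/6}(1+|\mathcal I|)\big)\big\}.$$

**Proof.** The variable $S$ is a centered sum of independent terms with variance $1-O(L/n)$. By Lemma 4.1 and the Berry–Esseen theorem,
$$\mathbb P_k(\Psi\le x)=\Phi(z+sx)+\tilde O(n^{-1/2})$$
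uniformly in $x$. This proves the first claim. With $R=n^{1/6}$ it also gives
$$\mathbb P_k(x-R\le\Psi\le x)=sR\varphi(z)\{1+\tilde O(n^{-1/6})\}\qquad(|x|\le2R).\tag{4.3}$$

For $0\le y\le R$, add $ys^2X_i$ to $Y_i$ for $i\le k-L$, and let $\Psi^y$ be the statistic $\Psi$ computed from the shifted sample. The outer log-likelihood of that sample is $\mathcal H+V$, where by (4.1) and (4.2)
$$V(b)=\mathcal H(b_1-ys^2,b_2)-\mathcal H(b)=-ys^2(U_1-J_1b_1)+\tilde O(R^2/n).$$
Since $as^2J_1=1$, Lemma 4.1 shows that $\Psi^y=\Psi+y+\tilde O(n^{-1/6})$ outside a negligible event.

The density of the shifted law with respect to the original law is $\exp\{\mathcal H(ys^2,0)-\mathcal H(0)\}$. On (4.1) it equals $1+\tilde O(n^{-1/3})$, and by Lemma 3.1 the complement of (4.1) is negligible under both laws. Thus, for every $A$,
$$\mathbb P_k(\Psi\in\mathcal I)=\{1+\tilde O(n^{-1/3})\}\,\mathbb P_k(\Psi^y\in\mathcal I)+O(n^{-A}).$$

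Up to negligible terms, the last probability lies between $\mathbb P_k(\Psi+y\in\mathcal I^-)$ and $\mathbb P_k(\Psi+y\in\mathcal I^+)$, where $\mathcal I^-$ and $\mathcal I^+$ are $\mathcal I$ shrunk and enlarged by $\tilde O(n^{-1/6})$. Average over $y$. By Fubini's theorem,
$$\frac1R\int_0^R\mathbb P_k(\Psi+y\in\mathcal I^\pm)\,dy=\frac1R\int_{\mathcal I^\pm}\mathbb P_k(x-R\le\Psi\le x)\,dx,$$
and (4.3) completes the proof. $\Box$

**Proof of Proposition 3.1.** We compute $\ell_u$ and $\Xi_u$ from the observations $(Z_{k+i})_i$, with $t=k/n$.

*Step 1: nearby change-points.* Let $j=k+u$ with $|u|\le L$, and assume (4.1). Apply Lemma 4.1 with $R=1$ and with $V$ the log-likelihood of the inner observations for a change at $j$. Then $q_j(\Delta+d)=Q_V(d)$. Replacing $d=hs$ by $hs_j=hs+\tilde O(n^{-3/2})$ preserves concavity and changes the exponent by $\tilde O(1/n)$ on the box, which can be absorbed in $V$. We obtain
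$$\frac{q_j(\Delta)}{q_k(\Delta)}=e^{\ell_u}\{1+\tilde O(n^{-1/2})\},\qquad\Lambda_j=\Lambda^\circ+hsA_j+\tilde O(1/n),\tag{4.4}$$
where
$$A_j=a\sum_{k-L<i\le j}g_1(Z_i)-(1-a)\sum_{j<i\le k+L}g_2(Z_i)=A_k+\Xi_u=\tilde O(1).$$

*Step 2: critical values.* Under $\mathbb P_j$ the variable $A_j$ is centered and independent of $\Psi$, and the law of $\Psi$ does not depend on $j$. Conditioning on $A_j$ and using Lemma 4.2, we find for $x=\tilde O(1)$ that
$$\mathbb P_j\big(\Lambda_j>hz-h^2/2+hsx\big)=\alpha+s\varphi(z)\{\kappa-x+\tilde O(n^{-1/6})\}.$$
Here $\kappa=\{\mathbb P_k(\Psi>0)-\alpha\}/(s\varphi(z))=\tilde O(1)$ does not depend on $j$. Consequently
$$c_j=hz-h^2/2+hs\{\kappa+\tilde O(n^{-1/6})\}.$$
With $\psi=\Psi-\kappa+A_k$, it follows that on (4.1)
$$\psi_{k+u}=\psi+\Xi_u+\tilde O(n^{-1/6})\qquad(|u|\le L).\tag{4.5}$$
We have used $s/s_j=1+\tilde O(1/n)$ and $\Psi=\tilde O(\sqrt n)$.

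*Step 3: distant change-points.* For $j>k+L$, let $E_j$ be the invariant event that the least squares slope on $(0,k]$ exceeds that on $(k,j]$ by more than $\Delta/2$. For $j<k-L$ use the blocks $(j,k]$ and $(k,n]$. All these blocks have length at least $L$. By (B), applied with the block length in place of $n$, the event $E_j^c$ is negligible under $\mathbb P_k$, and $E_j$ is negligible under $\mathbb P_j$. Moreover,
$$\mathbb P_k\big(q_j(\Delta)>n^{-10}q_k(\Delta)\big)\le\mathbb P_k(E_j^c)+n^{10}\mathbb P_j(E_j).$$
So outside a negligible event, the indices with $|j-k|>L$ have total weight at most $n^{-9}$.

*Step 4: conclusion.* Let $\omega_u$ be the probability weights proportional to $e^{\ell_u}$ on $\{u:|u|\le L,\ k+u\in W\}$, and put
$$\xi_n=\sum_u\omega_u(\Xi_u+\eta_{k+u}).$$
This is a function of the inner observations, and it is $\tilde O(1)$ on (4.1).

We work outside the negligible events above. If $|\psi|>n^{1/4}/2$, then $T_{W,\eta}$ and $\psi_k$ have the sign of $\psi$, and $|T_{W,\eta}|>1$. Otherwise no nearby term is clipped, and (4.4) and (4.5) give
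$$T_{W,\eta}=\psi+\xi_n+\tilde O(n^{-1/6}).$$
Thus $\chi=1\{\psi>-\xi_n\}$ and $\chi_k^*=1\{\psi>0\}$, unless $\psi$ is within $\tilde O(n^{-1/6})$ of $0$ or $-\xi_n$. Together with $s\psi=S_k-z+\tilde O(n^{-1/2})$, this proves (3.7).

Given the inner observations, $\psi$ is a translate of $\Psi$ by $\tilde O(1)$. We apply Lemma 4.2, using $|\psi|=\int_0^\infty1\{|\psi|>x\}\,dx$ for the second of the following formulas, and obtain
$$\mathbb E_k(\chi-\chi_k^*)=s\varphi(z)\{\mathbb E\xi_n+o(1)\},\qquad\mathbb E_k\big[|\tilde\psi_k|\,|\chi-\chi_k^*|\big]=\tfrac12s\varphi(z)\{\mathbb E\xi_n^2+o(1)\}.$$

Finally, the support of $\omega$ contains all $|u|\le\min(L,j_n)$, and both $\omega_u$ and $w_u$ are at most $\min(1,e^{\ell_u})$. By Lemma 3.2(i),
$$\xi_n-\xi-\sum_uw_u\eta_{k+u}\to0\quad\text{in }L^2,$$
uniformly. Now Lemma 3.2(ii) and the symmetry of $p$ give (3.5) and (3.6). $\Box$

## 5 Applications

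### 5.1 Small thresholds

If only the parameter changes, the cost for small $\Delta$ depends on the model only through the Fisher information.

**Theorem 5.1.** *Let Assumption A hold with $f_1=f_2$, and write $I=I_1=I_2$. For every $t\in(0,1)$,*
$$\lim_{\Delta\to0}I\Delta^2D(t)=\frac6{t(1-t)}-16\zeta(3).$$

The number $16\zeta(3)$ is the limiting variance of the Pitman change-point estimator, found by Rubin and Song (1995). The last part of the proof extends the method of Novikov and Kordzakhia (2013), who recovered it by differentiating a logarithmic moment.

**Proof.** Here $a=1-t$ and $D(t)=v(t)/\{It(1-t)\}$. Put $M=\lceil1/(I\Delta^2)\rceil$ and $c=t-1/2$. Up to errors of order $\Delta^3$ in every $L^p$, the outward increments of $\ell$ and $\Delta\Xi$ have the form
$$\pm\Delta X\rho'(\varepsilon)-b\,\Delta^2X^2\rho''(\varepsilon),$$
with sign $+$ on the right of zero and sign $-$ on the left. For $\ell$ we have $b=1/2$. For $\Delta\Xi$ we have $b=1-t$ on the right and $b=t$ on the left. By Donsker's theorem,
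$$\big(\ell_{\lfloor Mx\rfloor},\ \Delta\Xi_{\lfloor Mx\rfloor}\big)\Longrightarrow\big(\mathcal L(x),\ \mathcal L(x)+cx\big),\qquad\mathcal L(x)=\mathbb B(x)-|x|/2,$$
on compact sets, where $\mathbb B$ is a two-sided Brownian motion.

We next control the tails. For small $\Delta$ we have $-|u|/M\le\mathbb E\ell_u\le-|u|/(4M)$. By the Doob and Marcinkiewicz–Zygmund inequalities, for $m\ge1$ and uniformly in small $\Delta$,
$$\Big\|\max_{|u|\le(m+1)M}|\ell_u-\mathbb E\ell_u|\Big\|_p=O(\sqrt m),\qquad\Big\|\max_{|u|\le(m+1)M}|\Delta\Xi_u|\Big\|_p=O(m).$$
If the first maximum is at most $m/16$, comparison with the block $0\le u<M$ shows that the block $mM\le|u|<(m+1)M$ has weight $O(e^{-m/8})$. Hence all moments of this weight decay faster than any power of $m$.

It follows that $\sum_uw_u(1+\Delta^2\Xi_u^2)$ is bounded in $L^2$, and that its part with $|u|\ge mM$ tends to zero in $L^2$ as $m\to\infty$, uniformly in small $\Delta$. Therefore
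$$\Delta^2v(t)\to\mathbb E\operatorname{Var}\big(\mathcal L(x)+cx\big),$$
where the variance refers to the density proportional to $e^{\mathcal L(x)}$. This limit equals $F''(0)$ for
$$F(y)=\mathbb E\log\int_{\mathbb R}\exp\{(1+y)\mathcal L(x)+ycx\}\,dx.$$
Differentiation under the expectation is justified by the same block estimate, which holds for these Brownian exponents uniformly in small $|y|$.

Dufresne (1990) showed that, for $\mu,\beta>0$, the integral $\int_0^\infty e^{\beta\mathbb B(x)-\mu x}dx$ is distributed as $2/(\beta^2\gamma)$, where $\gamma$ is a standard gamma variable with shape $2\mu/\beta^2$. Take $\beta=1+y$. The two half-lines give independent gamma variables $\gamma_\pm$ with shapes $a_\pm=(\beta\mp2cy)/\beta^2$. With $G=\Gamma'/\Gamma$, the identity $1/\gamma_++1/\gamma_-=(\gamma_++\gamma_-)/(\gamma_+\gamma_-)$ yields
$$F(y)=\log2-2\log\beta+G(2/\beta)-G(a_+)-G(a_-).$$
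Since $G'(2)=G'(1)-1$, $G''(1)=-2\zeta(3)$ and $G''(2)=2-2\zeta(3)$, we obtain
$$F''(0)=2+4G''(2)+4G'(2)-(2+8c^2)G''(1)-4G'(1)=6-16\zeta(3)\,t(1-t).\qquad\Box$$

For a change in the middle of the sample the limit is $24-16\zeta(3)\approx4.77$.

### 5.2 Relevant changes in a Gaussian mean

The test in Theorem 3.2 involves a fixed point and depends on $h$. In the model of Section 2, where $\beta_k^*=\Phi(h-z)$, the explicit test (2.2) attains the bound for all $h>0$ simultaneously.

**Theorem 5.2.** *Consider the model of Section 2 with $\alpha<1/2$. Uniformly in $k\in K_\tau$ and in $h$ from any compact subset of $\mathbb R$, the test (2.2) rejects at $|\delta|=\Delta+hs_k$ with probability*
$$\Phi(h-z)-\frac{h\varphi(h-z)}{2n}D(k/n)+o(1/n).\tag{5.1}$$
*Its size over $\{k\in K_\tau,\ |\delta|\le\Delta\}$ is $\alpha+o(1/n)$.*

**Proof.** By symmetry let $\delta>0$. Put $t=k/n$, $s=s_k$, $c=1/2-t$ and $v=v(t)$. Outside a negligible event all $C_j$ with $j\in K_{\tau/2}$ are positive, so that $\hat w_j\propto q_j(\Delta)$. By Step 3 in Section 4 and Lemma 3.1, we may restrict the weights to $|j-k|\le L$.

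The variable $N=s(C_k-\Delta m_k)\sim\mathcal N(h,1)$ is independent of the residuals within the two segments. Together they determine the CUSUM process. Let $y_u(x)$ be the value of
$$C_{k+u}-C_k-\Delta(m_{k+u}-m_k)/2$$
when $N$ is set to $x$ and the residuals are held fixed. It is linear in $x$ with slope $se_u$, where $e_u=cu-|u|/2$. For $|u|\le L$,
$$\frac{N_{k+u}-z}{s_{k+u}}=\frac{N-z}s+y_u(N)-c(\Delta+zs)u+\tilde O(1/n).\tag{5.2}$$
Let $\xi^*$ and $V^*$ be the mean and variance of $y_u(z)-c(\Delta+zs)u$ under weights proportional to $e^{\Delta y_u(z)}$, $|u|\le L$. Both depend on the residuals only.

Outside a negligible event, $N$ and all $y_u(z)$ with $|u|\le L$ are $\tilde O(1)$. By (5.2) the test then equals $1\{N>z\}$ unless $N-z=\tilde O(n^{-1/2})$. In the latter case $y_u(N)=y_u(z)+\tilde O(1/n)$, and the rejection rule becomes
$$N>z-s\xi^*-\tfrac12zs^2V^*+\tilde O(n^{-3/2}).$$
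Integrating over $N$, the rejection probability is
$$\Phi(h-z)+\varphi(h-z)\Big\{s\,\mathbb E\xi^*+\tfrac12zs^2\,\mathbb EV^*+\tfrac12(z-h)s^2\,\mathbb E\xi^{*2}\Big\}+o(1/n).\tag{5.3}$$

These expectations do not depend on $\delta$, so we compute them at $\delta=\Delta$. Put
$$y_u^0=\ell_u/\Delta=\sum_{(0,u]}\varepsilon_{k+i}-\Delta|u|/2.$$
Then $\Xi_u=y_u^0-c\Delta u$ and
$$y_u(z)=y_u^0-u\bar\varepsilon+(z-N)se_u+\tilde O(1/n).$$
By Lemma 3.2, both $\mathbb EV^*$ and $\mathbb E\xi^{*2}$ equal $v+o(1)$.

Up to $\tilde O(1/n)$, the variables $\bar\varepsilon$ and $sN$ are centered functions of the outer observations. They therefore drop out of the expectation of a first order Taylor expansion of $\xi^*$. By Lemma 3.2(i), the restriction to $|u|\le L$ causes only an exponentially small error. Using $\mathbb E\langle\Xi\rangle=\mathbb E\langle u\rangle=0$, we get
$$\mathbb E\xi^*=zs\,\mathbb E\big[\langle e\rangle+\Delta\operatorname{Cov}_w(e,\Xi)\big]+\tilde O(1/n).$$

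Lemma 3.2(ii) with $t=1/2$ gives $\mathbb E\langle y^0\rangle=0$ for every $\Delta>0$. The bounds in Lemma 3.2(i) are locally uniform in $\Delta$, so this identity may be differentiated:
$$\mathbb E\operatorname{Var}_w(y^0)=\tfrac12\mathbb E\big[\langle|u|\rangle+\Delta\operatorname{Cov}_w(|u|,y^0)\big].$$
The law of $y^0$ is symmetric under $u\mapsto-u$, and hence
$$\mathbb E\big[\langle e\rangle+\Delta\operatorname{Cov}_w(e,\Xi)\big]=-\mathbb E\operatorname{Var}_w(y^0)-c^2\Delta^2\,\mathbb E\operatorname{Var}_w(u)=-v.$$
Thus the braces in (5.3) equal $-hs^2v/2+o(1/n)$, which proves (5.1).

For fixed $h_0$ and large $n$, the leading terms of (5.1) increase on $[-h_0,0]$ and equal $\alpha$ at $h=0$. It remains to consider $|\delta|\le\Delta-h_0s_k$. Rejection requires $N_j>0$ for some $j\in K_{\tau/2}$. Since $|\mathbb EC_j|\le|\delta|m_j$, this implies
$$\max_j|C_j-\mathbb EC_j|\ge c_\tau h_0\sqrt n$$
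for a constant $c_\tau>0$. By Kolmogorov's inequality this has probability less than $\alpha$ if $h_0$ is large. $\Box$

### 5.3 Variances and regression slopes

*A simultaneous change in the variance.* Theorems 3.1 and 3.2 cover normal errors with known variances $\sigma_1^2\ne\sigma_2^2$. More generally, if $f_1\ne f_2$, the affinity $\varrho$ in the proof of Lemma 3.2 stays away from one as $\Delta\to0$. Hence $D(t)$ remains bounded, in contrast to the order $\Delta^{-2}$ in Theorem 5.1. The change in the error law helps to locate the break.

*Relevant changes in the variance.* For centered normal observations, the logarithms of the squares follow (3.1) after subtraction of a constant, with $\theta_r=\log\sigma_r^2$ and $I=1/2$. Assumption A holds. For the hypothesis $|\log(\sigma_1^2/\sigma_2^2)|\le\Delta$ the cost is therefore asymptotic to
$$\frac2{\Delta^2}\Big(\frac6{t(1-t)}-16\zeta(3)\Big)\qquad(\Delta\to0).$$

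*Regression.* Assumption A holds for normal or logistic errors and any almost surely nonzero regressor with moments of all orders. For normal errors with variance $\sigma^2$, Theorem 5.1 applies with $I=\mathbb E[X^2]/\sigma^2$.

**Remark 5.1.** Theorem 3.1 also applies to tests that must keep their level, to the stated accuracy, over larger models containing (3.1), for example with unknown error law or serial dependence. Attainment of the bound is proved only under Assumption A, and the exact cost in such larger models is not determined here.
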